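# How Many Tasks Do Nonlinear Transformers Need to Generalize Out of Domain in Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Transformer with softmax attention and a ReLU MLP can learn to classify in context from only $M$ of the $M(M-1)$ binary tasks on $M$ orthogonal patterns. Li et al. (2024) state that these $M$ tasks also give generalization to linear combinations of the training patterns. We show that more tasks are needed. We follow SGD on all four weight matrices, with noise-free training prompts, and prove that the learned attention kernel is the exponential of the Laplacian of the graph of training tasks. The result covers *homogeneous* task sets, which include every balanced set of $M$ tasks.

After training on any balanced set of $M$ tasks, the model solves all in-domain tasks, yet it outputs the wrong label with full margin on an admissible out-of-domain task. Among homogeneous sets, the number of tasks needed out of domain is $(2.57\ldots+o(1))\,M(\log\log M)^2$. The lower bound is of Alon–Boppana type, and Ramanujan graphs attain it. We also construct sets that contain a $1-o(1)$ fraction of all tasks and still fail.

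## 1 Introduction

In **in-context learning (ICL)**, a trained Transformer solves a new task from labelled examples in its prompt (Brown et al., 2020). This ability depends on the diversity of the training tasks (Raventós et al., 2023; Wu et al., 2024).

Li et al. (2024) give a very small task requirement for a model with nonlinear attention and a nonlinear MLP. Each of their tasks assigns opposite labels to two of $M$ orthogonal patterns. Their Condition 3.2 asks only that every pattern receive each label equally often, which $M$ tasks arranged in a cycle achieve. From this condition they derive generalization to all unseen pairs of training patterns (their Theorem 3.3). They also derive generalization to arbitrary orthogonal combinations of these patterns whose coefficients sum to at least one (their Theorem 3.4).

The condition counts how often a pattern appears and ignores which patterns it is compared with. This leads to the question:

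*How many training tasks, arranged in what way, does the Transformer need to generalize out of domain?*

### 1.1 Major Contributions of This Work

We keep the architecture, initialization, loss and algorithm of Li et al. We train on their cleanest data, where every context example is relevant to the task.

1. **A sharp lower bound on the number of tasks.** Every balanced set of $M$ tasks fails out of domain. So does every homogeneous set with at most $(1-\epsilon)d_*M$ tasks, where $d_*\approx 2.57(\log\log M)^2$. No polynomial stopping time helps. For infinitely many $M$, $(1+\epsilon)d_*M$ tasks suffice.

2. **A spectral criterion.** Success is decided by the spread of the Laplacian spectrum of the task graph. A set containing almost all tasks can violate the criterion.

3. **A formula for the trained model.** We determine its output up to a vanishing error, uniformly over bounded prompts of every length and over superpolynomially many iterations.

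| Work | Model | Out-of-domain result |
|---|---|---|
| Kwon et al. (2025) | Linear attention | Generalization within the span of the training tasks |
| Deng et al. (2026) | Softmax, merged key–query matrix | Exact error after training symmetrically on all features |
| Li et al. (2024) | Softmax and ReLU MLP | Sufficiency of $M$ tasks is stated |
| This paper | Softmax and ReLU MLP | Matching bounds on the number of tasks, for homogeneous sets |

### 1.2 Related Work

**Task diversity and distribution shift.** Wu et al. (2024) bound the number of tasks that linear attention needs in distribution. Kwon et al. (2025, 2026) study task shift through low-dimensional subspaces. Goddard et al. (2025) observe experimentally that both the number and the similarity of tasks matter.

The closest result on new patterns is by Deng et al. (2026), who use the regression model of Huang et al. (2023). Every training prompt there contains all features, and the learned kernel is a centered identity. They show that it fails on the mean feature and outside the training span. Our failing patterns lie in the span and are almost orthogonal to the mean. Their failure is caused by the arrangement of the tasks.

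**Optimization of factorized models.** Matrix exponentials describe gradient flow on factorized matrices with commuting measurements (Gunasekar et al., 2017). Tarzanagh et al. (2023) connect separate key and query matrices to a low-rank bias. Vashisht and Ramaswamy (2026) show that a slower output layer produces sharper attention. Our proof also uses early neuron alignment (Maennel et al., 2018) and the perceptron argument (Novikoff, 1962; Brutzkus et al., 2018).

**Spectral graph theory.** Lemma B.2 is a variant of the Alon–Boppana bound (Nilli, 1991), using two test vectors as in Srivastava and Trevisan (2018). The matching graphs are those of Lubotzky, Phillips and Sarnak (1988).

## 2 Problem Formulation

### 2.1 Model and Training Prompts

The patterns $\mu_1,\dots,\mu_M\in\mathbb R^{d_{\mathcal X}}$ are orthogonal, with constant norm $\beta\ge1$. Task $(a,b)$, with $a\ne b$, labels $\mu_a$ by $+1$ and $\mu_b$ by $-1$.

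Fix a unit vector $q\in\mathbb R^{d_{\mathcal Y}}$. A prompt $P$ consists of contexts $p_i=(x_i,y_iq)$, with $y_i=\pm1$, and a query $p_{\rm query}=(x_{\rm query},0)$ with label $z$. The model is

$$F(P)=\sum_{r=1}^m a_r\,\mathrm{ReLU}\Big(o_r^\top W_V\sum_i \mathrm{attn}_i\,p_i\Big),\qquad 
\mathrm{attn}_i=\mathrm{softmax}_i\big((W_Kp_i)^\top W_Qp_{\rm query}\big),$$

where the $o_r^\top$ are the rows of $W_O$. The matrices $W_Q,W_K$ have $m_a$ rows and $W_V$ has $m_b$ rows, with $m_a,m_b\ge d_{\mathcal X}+d_{\mathcal Y}$.

A training prompt draws a task uniformly from a set $\mathcal T_{tr}$. The query and the $l$ context inputs are independent uniform choices between its two patterns, and the task labels them. In the notation of Li et al., this is $\alpha=1$ and $K=0$. As in their proofs, the query carries one of the two patterns of the task. Li et al. (2026) also train on prompts with only two relevant patterns, under the same balance condition.

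### 2.2 Training Algorithm

We initialize as in Section 2.3 of Li et al. Fix $\delta\in(0,0.2]$. The diagonal of $W_V$ and the first $d_{\mathcal X}$ diagonal entries of $W_Q,W_K$ equal $\delta$, and their other entries vanish. The entries of $W_O$ are independent $\mathcal N(0,1/m)$. The $a_r$ are independent, uniform on $\{\pm1/m\}$, and never updated.

SGD updates $W_Q,W_K,W_V,W_O$ simultaneously on the hinge loss $\max\{0,1-zF\}$, with step size $\eta$ and fresh batches of size $B$. Derivatives at kinks are taken to be zero. We write $F_T$ for the model after $T$ steps and put $g_0=\delta^2\beta^2$.

### 2.3 Generalization Evaluation

For a unit vector $\psi\in\mathbb R^M$, put $\mu(\psi)=\sum_i\psi_i\mu_i$ and $S(\psi)=\sum_i\psi_i$. Test patterns come from an orthonormal family of such vectors. The standard basis gives the **in-domain** patterns. Theorem 3.4 of Li et al. covers every **out-of-domain** family with $S(\psi)\ge1$ throughout.

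A test input is one of these patterns plus an arbitrary irrelevant vector, of norm bounded by a fixed constant and orthogonal to all $\mu_i$. Test prompts may have any length. We fix an arbitrarily small constant $\alpha'>0$.

## 3 Theoretical Results

### 3.1 Main Theoretical Insights

**P1. Attention amplifies the contrasts seen in training.** View the tasks as edges between patterns. Training amplifies each eigenvector of the graph Laplacian exponentially, at a rate given by its eigenvalue.

**P2. Unequal amplification reverses predictions.** Suppose one direction is amplified more than $3+2\sqrt2$ times as much as another. Then some pattern attends more to an orthogonal pattern than to a copy of itself.

**P3. Few tasks force unequal amplification.** With $dM$ tasks, the eigenvalues spread over an interval of length about $4/\sqrt{2d}$ or more. Training multiplies this spread by about $\log\log M$ in the exponent.

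### 3.2 The Task Graph

Call $\mathcal T_{tr}$ **balanced** if each pattern is labelled $+1$ by exactly $d\ge1$ tasks and $-1$ by exactly $d$ tasks. This is Condition 3.2 of Li et al., and it gives $|\mathcal T_{tr}|=dM$. The *task graph* has the symmetric stochastic matrix

$$A_{jk}=\frac{\mathbb 1[(j,k)\in\mathcal T_{tr}]+\mathbb 1[(k,j)\in\mathcal T_{tr}]}{2d}.$$

Let $0=\lambda_1\le\dots\le\lambda_M\le2$ be the eigenvalues of $L=I-A$. The **spread** is $\sigma=\lambda_M-\lambda_2$.

**Definition 3.1.** Put $R=\lceil\log M/\log\log M\rceil$. A balanced set is **homogeneous** if, for each $r\le R$ and within each connected component, $(A^r)_{jj}$ is the same at all vertices and $(A^r)_{jk}$ is the same on all edges.

This is a truncated form of 1-walk-regularity (Dalfó et al., 2009). It holds when each component is arc-transitive, and for simple graphs of girth greater than $R+1$. **Every balanced set of $M$ tasks is homogeneous**, since it is a disjoint union of cycles.

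**Condition 3.2.** For some constant $C_0$,

$$m_b\le C_0M,\qquad M^6\le m\le B\le M^{C_0},\qquad \log^2M\le l\le M^{C_0},\qquad M^{-C_0}\le\eta\le1 .$$

These values meet the requirements of Li et al. on width, batch size and prompt length. We have not optimized the exponents.

Throughout, $M\to\infty$, and constants may depend on the fixed parameters. All conclusions hold with probability $1-o(1)$ over initialization and batches. For a large enough constant $C$, put

$$T_*=C\eta^{-1}\sqrt m\log m,\qquad T_{\max}=e^{c_0l},\qquad c_0=\tfrac14\tanh^2(g_0/4).$$

The horizon $T_{\max}$ exceeds every polynomial in $M$.

**Definition 3.3.**

- An orthonormal family is **solved** if the hinge loss is $o(1)$, uniformly over $T_*\le T\le T_{\max}$ and over the following prompts. Contexts with the query's pattern carry the query's label and form at least an $\alpha'$ fraction of the contexts. The other labels are arbitrary.

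- An orthonormal pair $(\psi,\psi')$ is **reversed** if the following holds, uniformly over correctly labelled prompts for a task on these two patterns. Let the query have pattern $\mu(\psi)$, and let at least an $\alpha'$ fraction of the contexts have pattern $\mu(\psi')$. Then $zF_T=-1+o(1)$ for $T_*\le T\le T_{\max}$. Moreover, for *every* $T\le T_{\max}$, the hinge loss averaged over the two possible query patterns is at least $1-o(1)$.

- A task set **succeeds** if every orthonormal family with $|S(\psi)|\le M^{1/3}$ throughout is solved, uniformly in the family.

- A task set **fails** if some pair with $S(\psi)=S(\psi')=1$, depending only on the task set, is reversed.

### 3.3 In-Domain and Out-of-Domain Generalization With Task Complexity

**Theorem 3.4 (In-domain generalization).** Under Condition 3.2, the in-domain family is solved for every homogeneous task set.

Thus $M$ tasks do suffice in domain. Out of domain, put

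$$c_*=\log(3+2\sqrt2),\qquad d_*=\frac{8(\log\log M)^2}{c_*^2}.$$

**Theorem 3.5 (Spectral criterion).** Assume Condition 3.2 and fix $\epsilon>0$. A homogeneous task set succeeds if $\sigma\log\log M\le c_*-\epsilon$. It fails if $\sigma\log\log M\ge c_*+\epsilon$.

**Theorem 3.6 (Task complexity).** Assume Condition 3.2 and fix $\epsilon\in(0,1)$.

1. Every homogeneous set of at most $(1-\epsilon)d_*M$ tasks fails. In particular, every balanced set of $M$ tasks fails.
2. For infinitely many $M$, some homogeneous set of at most $(1+\epsilon)d_*M$ tasks succeeds.
3. For infinitely many $M$, some homogeneous set containing a $1-O(1/\log\log M)$ fraction of all $M(M-1)$ tasks fails.

*Remark 3.7 (Comparison with existing ICL analysis).* The failing instances satisfy the hypotheses of Theorem 3.4 of Li et al. That theorem therefore cannot hold as stated, even if its iteration count is replaced by another polynomial.

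When our criterion holds, their requirement $S(\psi)\ge1$ is unnecessary, since zero and negative sums are allowed. Some upper bound on $|S(\psi)|$ is needed because the all-ones direction is never amplified. This last obstruction is the one Deng et al. (2026) found for regression.

## 4 The Mechanism of ICL Learned From a Task Graph

### 4.1 Self-Attention Learns the Exponential of the Laplacian

Given a number $\tau_{\mathcal C}\ge0$ for each component $\mathcal C$, let

$$H=\bigoplus_{\mathcal C}e^{2\tau_{\mathcal C}L_{\mathcal C}}.$$

We also let $H$ act on inputs. It acts on coefficients in the span of the $\mu_i$, and as the identity on the orthogonal complement.

**Proposition 4.1.** Assume Condition 3.2 and let $\mathcal T_{tr}$ be homogeneous. For every $T\le T_{\max}$ there are $c_T\in[0,1+o(1)]$ and $\tau_{\mathcal C}\in[0,\log\log M]$ such that

$$\Big|F_T(P)-c_T\sum_i y_i\,\mathrm{softmax}_i\big(\delta^2x_i^\top Hx_{\rm query}\big)\Big|\le M^{-1/5}\tag{1}$$

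for all prompts whose inputs have norm bounded by a fixed constant. If $T\ge T_*$, then $c_T=1+o(1)$. Whenever $c_T\ge1/M$,

$$\frac{\log\log M-O(1)}{\lambda_M}\le2\tau_{\mathcal C}\le\log\log M+O(1).\tag{2}$$

*Remark 4.2.* On the training tasks, the difference between the two attention logits grows from $g_0$ to $\Theta(\log M)$ before the hinge loss stops it. The factor $\log\log M$ is the logarithm of this growth.

### 4.2 An Explicit Failure on the Cycle

**Corollary 4.3.** Assume Condition 3.2 and train on the example of Li et al., namely the tasks $(1,2),(2,3),\dots,(M,1)$. Then the pair of patterns

$$\mu_3,\qquad(\mu_1+\mu_5)/\sqrt2$$

is reversed.

*Remark 4.4.* The query here is itself a training pattern. It is misclassified even when 99% of the contexts are correctly labelled copies of it. Proposition 4.1 of Li et al. states that the key and query matrices become nearly diagonal in the pattern basis. On the cycle they approach $\delta e^{\tau L}$, whose entries at distance two are asymptotically equal to its diagonal entries.

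## 5 Conclusion

In this model, in-domain and out-of-domain ICL need different numbers of tasks, and the spectrum of the task graph accounts for the difference. The results are asymptotic and worst case over the test patterns. They are proved for noise-free training prompts, with large polynomial width and batch size.

Two questions remain open. One is whether a non-homogeneous set with $d\ge2$ can beat $d_*$. The other is how randomly labelled training contexts ($\alpha<1$) change the threshold. The experiments of Li et al. use such contexts and lie outside our setting.

## Appendix A: Proof Sketch

Appendix B derives the theorems from Proposition 4.1. Appendix C proves the proposition in three phases.

1. The neurons align with the label embedding while attention barely moves.
2. The ReLU gates stay fixed, and attention follows an explicit flow. Concavity of $\tanh$ on the positive axis limits error growth to a power of $\log M$.
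3. The margins reach one, and a perceptron argument bounds all later movement.

Below, $c,C$ are positive constants, and $\asymp$ means equality up to constant factors. All $o(1)$ terms are uniform in time.

## Appendix B: Proofs of the Main Theorems

### B.1 Preliminaries

**Lemma B.1.** Let the task set be homogeneous and $0\le\tau\le\log\log M$. The diagonal entries of $e^{2\tau L_{\mathcal C}}$ agree up to $M^{-1+o(1)}$, and so do its entries on edges.

*Proof.* Expand $e^{2\tau L}=e^{2\tau}\sum_r(-2\tau)^rA^r/r!$. The terms with $r\le R$ agree exactly. The others contribute at most $e^{4\tau}(2e\tau/R)^R\le M^{-1+o(1)}$. ∎

**Lemma B.2.** If a balanced set has $d\le\log M$ and $\sigma=o(1)$, then $\sigma\ge(4-o(1))/\sqrt{2d}$.

*Proof.* The eigenvalues of $A$ on $\mathbf 1^\perp$ average to $-1/(M-1)$, so $1-\lambda_2\le\sigma$. A unit vector $x$ supported on at most $\sqrt M$ vertices satisfies

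$$1-\lambda_M\le x^\top Ax\le1-\lambda_2+2M^{-1/2}=o(1).\tag{3}$$

Put $k=\lfloor\sqrt{\log M}\rfloor$. Let $\mathcal S_i$ and $\mathcal B_i$ be the sphere and ball of radius $i$ about a vertex. Then $|\mathcal B_k|\le\sqrt M$. For $i<k$, (3) gives

$$f_i:=\mathbf 1_{\mathcal S_i}^\top A\mathbf 1_{\mathcal S_{i+1}}=|\mathcal B_i|-\mathbf 1_{\mathcal B_i}^\top A\mathbf 1_{\mathcal B_i}\ge(1-o(1))|\mathcal S_i|.$$

In particular the spheres are nonempty. Also $f_i\ge|\mathcal S_{i+1}|/(2d)$, since each vertex of $\mathcal S_{i+1}$ has a neighbour in $\mathcal S_i$.

Define the unit vectors $x_\pm=\sum_{i<k}(\pm1)^i\mathbf 1_{\mathcal S_i}/\sqrt{k|\mathcal S_i|}$. Then

$$x_+^\top Ax_+-x_-^\top Ax_-=\frac4k\sum_{i<k-1}\frac{f_i}{\sqrt{|\mathcal S_i||\mathcal S_{i+1}|}}\ge\frac{4-o(1)}{\sqrt{2d}}.$$

By (3), the left side is at most $\sigma+2M^{-1/2}$. ∎

**Reduction to a quadratic form.** Put $\Delta(\psi,\psi')=(\psi-\psi')^\top H\psi$. Let the query have pattern $\mu(\psi)$. In (1), a context with this pattern has a logit larger by $g_0\Delta+O(1)$ than a context with pattern $\mu(\psi')$.

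Hence a family is solved if $\Delta\to+\infty$ uniformly over its ordered pairs, whenever $c_T\ge1/M$.

Suppose instead that $\Delta\to-\infty$ whenever $c_T\ge1/M$. Then (1) gives $zF_T=-c_T+o(1)$ for the first query, and this also holds trivially when $c_T<1/M$. The other query has $zF_T\le c_T+o(1)$. So the pair is reversed.

In the rest of this appendix we may therefore assume (2). It implies $e^{2\tau_{\mathcal C}}\ge c\sqrt{\log M}$.

### B.2 Proofs of Theorem 3.4 and Corollary 4.3

Jensen's inequality gives $x^\top e^{2\tau L}x\ge e^{2\tau x^\top Lx}$ for unit $x$. In particular $H_{jj}\ge e^{2\tau_{\mathcal C}}$ for $j\in\mathcal C$. If $k\notin\mathcal C$, then $\Delta(e_j,e_k)=H_{jj}$. If $k\in\mathcal C$ and $k\ne j$, Lemma B.1 gives

$$\Delta(e_j,e_k)=\tfrac12(e_j-e_k)^\top H(e_j-e_k)+o(1)\ge e^{2\tau_{\mathcal C}(1+A_{jk})}-o(1).$$

Both expressions tend to infinity, which proves Theorem 3.4.

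On the cycle, $H_{13}/H_{33}$ is the average of $\cos2\vartheta$ over $\vartheta=2\pi i/M$, with weights proportional to $e^{-2\tau\cos\vartheta}$. As $\tau,M\to\infty$, the weights concentrate at $\pi$, so the ratio tends to one. Therefore

$$\Delta=H_{33}-\sqrt2H_{13}=-(\sqrt2-1-o(1))H_{33}\to-\infty .\qquad∎$$

### B.3 Proof of Theorem 3.5

**Success.** Since $\lambda_M\ge1$ and $\sigma=o(1)$, the graph is connected. Put $b_i=e^{2\tau\lambda_i}$. By (2), $b_M/b_2\le e^{c_*-\epsilon/2}$ and $b_M\ge c\log M$.

The matrix $H'=H+(b_2-1)\mathbf 1\mathbf 1^\top/M$ has its spectrum in $[b_2,b_M]$. For an orthonormal pair, the symmetric part of $\psi(\psi-\psi')^\top$ has nonzero eigenvalues $(1\pm\sqrt2)/2$. Hence

$$(\psi-\psi')^\top H'\psi\ge\frac{1+\sqrt2}2b_2-\frac{\sqrt2-1}2b_M=\frac{\sqrt2-1}2\big(e^{c_*}b_2-b_M\big).\tag{4}$$

This is at least $cb_M$. Replacing $H'$ by $H$ changes it by at most $2b_2M^{-1/3}$, so $\Delta\to\infty$.

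**Failure.** Choose orthonormal eigenvectors $f_2,f_M\perp\mathbf 1$ of $L$ for $\lambda_2,\lambda_M$, with $f_M$ supported on one component $\mathcal C$. They are eigenvectors of $H$ with eigenvalues $b_i=e^{2\tau_{\mathcal C}\lambda_i}$. This remains true for a disconnected graph, where $\lambda_2=0$.

The trace of $L$ gives $\lambda_2\le M/(M-1)$. By (2),

$$\log\frac{b_M}{b_2}\ge\frac{\sigma(\log\log M-C)}{\sigma+M/(M-1)}\ge c_*+\epsilon/2,$$

because the middle expression increases with $\sigma$. Take

$$\psi=\sin\tfrac\pi8\,f_M+\cos\tfrac\pi8\,f_2,\qquad\psi'=\cos\tfrac\pi8\,f_M-\sin\tfrac\pi8\,f_2.$$

Then $\Delta=(b_M+b_2)/2-(b_M-b_2)/\sqrt2$. This equals the right side of (4), which is now at most $-cb_M\le-c'\log M$.

It remains to make the coefficient sums equal to one. Replace $N=[\psi\ \psi']$ by

$$N\big(I_2-\mathbf 1_2\mathbf 1_2^\top/M\big)^{1/2}+\mathbf 1\mathbf 1_2^\top/M.$$

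The new columns are orthonormal and each sums to one. They have moved by $O(M^{-1/2})$. Since $\|H\|\le\log^4M$, the value of $\Delta$ changes by $o(1)$. ∎

### B.4 Proof of Theorem 3.6

**Part 1.** If $\sigma\log\log M\ge c_*+1$, apply Theorem 3.5. Otherwise $\sigma=o(1)$. Lemma B.2 then gives $\sigma\log\log M\ge(c_*-o(1))/\sqrt{1-\epsilon}$, and Theorem 3.5 applies again.

**Part 2.** We use the following theorem of Lubotzky, Phillips and Sarnak (1988). Let $p<p'$ be primes congruent to $1$ modulo $4$, with $p$ a square modulo $p'$. Then there is a $(p+1)$-regular graph on $M=p'(p'^2-1)/2$ vertices with girth at least $2\log_pp'$, whose adjacency eigenvalues on $\mathbf 1^\perp$ lie in $[-2\sqrt p,2\sqrt p]$.

Take a large such $p$ and put $d=(p+1)/2$. Define $x$ by $d=(1+\epsilon/2)\,8(\log\log x)^2/c_*^2$. Since $4p\le\log x$, the Siegel–Walfisz theorem supplies a prime $p'\equiv1\pmod{4p}$ in $[x,2x]$. By quadratic reciprocity, $p$ is a square modulo $p'$.

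Orient the graph along an Euler tour. This gives a balanced set with $d=(1+\epsilon/2+o(1))d_*$. Its girth is $\Omega(\log M/\log\log\log M)$, so it is homogeneous. Finally, $\sigma\le4/\sqrt{2d}$, so $\sigma\log\log M\le c_*/\sqrt{1+\epsilon/2}+o(1)$.

**Part 3.** Let $k=\lfloor\frac12\log\log M\rfloor$ divide $M$. Split the patterns into $k$ equal groups, and take every task whose patterns lie in different groups. This is at least a $1-1/k$ fraction of all tasks.

The graph is arc-transitive. The eigenvalues of $A$ on $\mathbf 1^\perp$ are $0$ and $-1/(k-1)$. Thus $\sigma\log\log M\ge2>c_*$. ∎

## Appendix C: Proofs of the Key Lemmas and Proposition 4.1

### C.1 Reduced Dynamics and Concentration

Use the orthonormal vectors $e_0=(0,q)$ and $e_j=(\mu_j/\beta,0)$, padded with zeros when needed. Training changes $W_Q,W_K,W_V$ only on their span. The images of this span under $W_Q,W_K$ stay in $\mathrm{span}(e_1,\dots,e_M)$.

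It therefore suffices to track the restrictions $Q\in\mathbb R^{M\times M}$, $K\in\mathbb R^{M\times(M+1)}$ and $V=[v\ U]$, where $v=W_Ve_0$. Write $X=(Q,K)$. A superscript $0$ denotes the value at initialization.

**Samples.** A sample is described by $(j,k,z,\xi)$. Here $j$ is the query's pattern, $k$ is the other pattern, and $\xi=\log(n/(l-n))$ when $n$ contexts have pattern $j$. The variable $\xi$ is independent of the rest, and $\Pr(j,k)=A_{jk}/M$. By balance, each of $j$ and $k$ is uniform given $z$.

Hoeffding's inequality gives $\Pr(|\xi|>g_0/2)\le2e^{-2c_0l}$. Since $BT_{\max}e^{-2c_0l}=o(1)$, we may condition every sample on $|\xi|\le g_0/2$. From now on, $\mathbb E$ refers to this conditioned law and $\|\cdot\|_2$ to its $L^2$ norm. Batch averages are written $\hat{\mathbb E}$.

The difference of the two attention logits is $g=\langle Z,K^\top Q\rangle$, where $Z=\beta(\beta e_j-\beta e_k+2ze_0)e_j^\top$. The attention output is

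$$u=z\zeta e_0+u_x,\qquad u_x=\tfrac\beta2\big((1+\zeta)e_j+(1-\zeta)e_k\big),\qquad\zeta=\tanh\tfrac{g+\xi}2.$$

Put $\Upsilon(g)=\mathbb E_\xi\tanh\frac{g+\xi}2$. For $g\ge3g_0/4$,

$$\zeta\ge c,\qquad1-\zeta\asymp\partial_g\zeta\asymp e^{-g},\qquad0\le-\partial_g^2\zeta\le Ce^{-g}.\tag{5}$$

For a matrix $N$ and a scalar function $f$ of the sample, uniformity of $j,k$ and Cauchy–Schwarz give

$$\|\langle Z,N\rangle\|_2\le\frac{C\|N\|_F}{\sqrt M},\qquad\|\mathbb E[fZ]\|_F+\|\mathbb E[fu_x]\|\le\frac{C\|f\|_2}{\sqrt M}.\tag{6}$$

**Updates.** Put $\rho=m^{-1/2}$, $h=\eta\rho$, $s_r=\mathrm{sign}(a_r)$ and $\theta_r=s_r\sqrt m\,o_r$. The $\theta_r^0$ are standard Gaussian vectors, independent of the signs. Define

$$I_r=\mathbb 1[s_r\theta_r^\top Vu>0],\qquad\omega=\frac1m\sum_rI_r\theta_r,\qquad\gamma=\omega^\top v+\tfrac{z\beta}2\,\omega^\top U(e_j-e_k).$$

Then $F=\rho\,\omega^\top Vu$. With $\chi=\mathbb 1[zF<1]$, one SGD step is exactly

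$$\theta_r\leftarrow\theta_r+hV\hat{\mathbb E}[\chi zI_ru],\qquad V\leftarrow V+h\hat{\mathbb E}[\chi z\omega u^\top],\qquad X\leftarrow X+h\hat{\mathbb E}[\chi\gamma\nabla_X\zeta].\tag{7}$$

**Good events.** Put $\Lambda=(\log M)^{2/3}$, so that $e^{-c\Lambda^2}$ is smaller than every power of $1/M$. The following events hold with probability $1-o(1)$.

**(E1)** All neurons have $\|\theta_r^0\|\le C\sqrt M$ and $|e_i^\top\theta_r^0|\le\Lambda$ for $0\le i\le M$. The fractions $\pi_\pm$ of neurons with $s_r=\pm1$ are within $\rho\log M$ of $1/2$. Also $\|m^{-1}\sum_{s_r=\pm1}\theta_r^0\|\le M^{-2}$ for each sign. These are Gaussian and binomial tail bounds.

**(E2)** Consider the sets defined by a sign of $s$ and two affine halfspace conditions on $\theta$. For all such sets, the frequency among the $(s_r,\theta_r^0)$ is within $M^{-2}$ of the probability. This class has VC dimension $O(M)$, so the VC inequality bounds the deviation by $O(\sqrt{M\log m/m})$.

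**(E3)** Let $Y_r=\theta_r^\top Uu_x/\zeta$. For every $r,z,\xi$, the distribution function of $Y_r^0$ over $(j,k)$ is uniformly within $2\Lambda/\sqrt M$ of a centered Gaussian distribution function. Its variance is $\asymp1$ and depends only on $\xi$.

Indeed, the Gaussian distribution function is the expectation over $\theta_r^0$. Changing one coordinate of $\theta_r^0$ affects at most a $2/M$ fraction of the tasks. McDiarmid's inequality bounds the probability of a deviation $\Lambda/\sqrt M$ by $2e^{-\Lambda^2/2}$. Take a union bound over $r,z,\xi$ and $M$ quantiles.

**(E4)** In each of the first $M^{2C_0}$ batches, every index occurs as $j$, and as $k$, with frequency at most $2/M$. Thus (6) also holds for batch averages. Moreover,

$$\|\hat{\mathbb E}f-\mathbb Ef\|\le\rho\log M\,\sup\|f\|$$

for each of the polynomially many functions $f$ to which we apply it. Each is determined by earlier batches. The bound follows from Hoeffding's inequality in Hilbert space (Pinelis, 1994), since $B\ge m$.

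### C.2 The Ideal Attention Flow

Let $\Phi(X)=M\,\mathbb E\Upsilon(g)$. Its gradient is $(KG,QG^\top)$, where $G=M\,\mathbb E[\Upsilon'(g)Z]$. For each component, define

$$g_{\mathcal C}(\tau)=\frac{g_0}{|\mathcal C|}\mathrm{tr}\big(L_{\mathcal C}e^{2\tau L_{\mathcal C}}\big),\qquad\frac{d\tau_{\mathcal C}}{d\Gamma}=\beta^2\Upsilon'(g_{\mathcal C}(\tau_{\mathcal C})),\qquad\tau_{\mathcal C}(0)=0.$$

Put $W=\delta\bigoplus e^{\tau_{\mathcal C}L_{\mathcal C}}$ and $X^*(\Gamma)=(W,[0\ W])$. Write

$$\ell=\log(2+\Gamma),\qquad\varphi=\frac1{(1+\Gamma)\ell}.$$

For a sample, $g_{\mathcal C}$ refers to the component containing $j$ and $k$.

**Lemma C.1 (Stability).** Let $0\le\Gamma\le M^{C_0}$. Then

$$g_0e^{2\tau_{\mathcal C}}\le g_{\mathcal C}\le g_0e^{2\tau_{\mathcal C}\lambda_M},\qquad g_{\mathcal C}\asymp\ell,\qquad e^{-g_{\mathcal C}}\asymp\varphi,\qquad\|W\|\le C\ell.\tag{8}$$

If $r_X:=\|X-X^*(\Gamma)\|_F\le M^{-1/4}$, then at $X$

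$$\sup|g-g_{\mathcal C}|=o(1),\qquad\|g-g_{\mathcal C}\|_2\le C\ell r_X/\sqrt M+M^{-1+o(1)}.\tag{9}$$

If in addition $0\le s\le Ch(1+\Gamma)$, then

$$\|X+s\nabla\Phi(X)-X^*(\Gamma+s)\|_F\le(1+C\varphi s)r_X+hM^{-1/2+o(1)}.\tag{10}$$

*Proof.* The weights $\lambda/|\mathcal C|$ form a probability distribution on the eigenvalues of $L_{\mathcal C}$, with mean at least one. Hence $g_{\mathcal C}$ is log-convex in $\tau$, starts at $g_0$, and satisfies $2\le(\log g_{\mathcal C})'\le2\lambda_M$.

By (5), $dg_{\mathcal C}/d\Gamma\asymp g_{\mathcal C}e^{-g_{\mathcal C}}$. Integration gives $e^{g_{\mathcal C}}/g_{\mathcal C}\asymp1+\Gamma$. Together with $\|W\|\le\delta\max_{\mathcal C}e^{2\tau_{\mathcal C}}$, this proves (8). It also gives $\tau_{\mathcal C}\le\log\log M$.

At $X^*$ we have $g=g_0(H_{jj}-H_{kj})$, whose mean over a component is $g_{\mathcal C}$. Lemma B.1 gives $|g-g_{\mathcal C}|\le M^{-1+o(1)}$ there. Moving to $X$ changes $K^\top Q$ by at most $C\ell r_X$ in Frobenius norm. Now (6) gives (9).

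Replacing $g$ by $g_{\mathcal C}$ in the definition of $G$ gives a matrix $G^*$. Its row $0$ vanishes by balance, and its remaining block is $\bigoplus\tau_{\mathcal C}'L_{\mathcal C}$. By (5), (6) and (9),

$$\|G-G^*\|_F\le C\varphi\big(\ell r_X+M^{-1/2+o(1)}\big).$$

In particular $\|G\|\le C\varphi$ on the segment from $X^*$ to $X$. Also, $\nabla\Phi(X^*)$ differs from $dX^*/d\Gamma$ by at most $\varphi M^{-1/2+o(1)}$.

Since $\tau_{\mathcal C}'\asymp\varphi$ and $|\tau_{\mathcal C}''|\le C\varphi^2\ell$, we have $\|d^2X^*/d\Gamma^2\|_F\le C\sqrt M/(1+\Gamma)^2$. Taylor's theorem now proves (10) for $X=X^*$.

On the segment, the Hessian in a direction $Y=(Y_Q,Y_K)$ is

$$M\,\mathbb E\big[\Upsilon''(g)\langle Z,K^\top Y_Q+Y_K^\top Q\rangle^2\big]+2\langle G,Y_K^\top Y_Q\rangle.$$

The first term lies in $[-C\varphi\ell^2\|Y\|_F^2,\,0]$. The second is at most $C\varphi\|Y\|_F^2$ in absolute value. Since $s\varphi\ell^2=o(1)$, we obtain $\|I+s\nabla^2\Phi\|\le1+C\varphi s$. This proves (10). ∎

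### C.3 Phase 1: The Neurons Align

Put $\bar\zeta=\Upsilon(g_0)$. Define scalars by $(\bar w_0,\bar v_0)=(0,\delta)$ and

$$\bar w_{t+1}=\bar w_t+\tfrac12h\bar\zeta\,\bar v_t,\qquad\bar v_{t+1}=\bar v_t+\tfrac12h\bar\zeta\,\bar w_t.$$

Then $0\le\bar v_t-\bar w_t\le\delta$ and $\bar v_t\asymp(1+h\bar\zeta/2)^t$. Let $t_1$ be the first time with $\bar v_t\ge M^{1/10}$. Put

$$n_r=\theta_r-\theta_r^0-\bar we_0,\qquad\mathcal D=\max\big\{\|v-\bar ve_0\|,\ \max_r\|n_r\|\big\}.$$

**Lemma C.2.** For $t\le t_1$ and $1\le j\le M$,

$$\mathcal D\le\bar vM^{-1/2+o(1)},\qquad\|X-X^0\|_F\le CM^{-3/10},\qquad\|(U-U^0)e_j\|\le C\bar v/M.$$

*Proof.* Assume inductively that $\mathcal D$, $\|X-X^0\|_F$ and $\|U-U^0\|_F$ have been at most $M^{-1/4}$ so far. Then (5) applies. Also $|F|\le C\rho\sqrt M\,\bar v<1$, so $\chi=1$.

*Step 1: the averaged neuron.* Let $y=Vu/\|Vu\|$ and $\theta_r^*=\theta_r^0+\bar we_0$, and put $I_r^*=\mathbb 1[s_ry^\top\theta_r^*>0]$.

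For fixed $y$, independence of the signs shows that $I_r^*\theta_r^*$ has mean $\bar we_0/2$. For any unit vector $x$, integrate (E2) over the level sets of $x^\top\theta_r^0$, which by (E1) range over $[-C\sqrt M,C\sqrt M]$. This gives, uniformly in $y$,

$$\Big\|\frac1m\sum_rI_r^*\theta_r^*-\frac{\bar w}2e_0\Big\|\le CM^{-3/2}.$$

Let $f$ be the fraction of neurons with $I_r\ne I_r^*$. Such a neuron has $|y^\top\theta_r^*|\le\mathcal D$, so (E2) gives $f\le\mathcal D+2M^{-2}$. If $\bar v\ge\Lambda$, then $|y^\top e_0|\ge1/2$. A disagreement then requires $|y^\top\theta_r^0|\ge\Lambda/3$, so $f\le3M^{-2}$.

To bound the contribution of these neurons along a unit vector $x$, split them according to whether $|x^\top\theta_r^0|\le\Lambda$. By (E1) and (E2),

$$\Big\|\frac1m\sum_r(I_r-I_r^*)\theta_r^*\Big\|\le f(\bar w+\Lambda)+CM^{-3/2}.$$

Finally, $\|m^{-1}\sum I_rn_r\|\le(\frac12+f+2M^{-2})\mathcal D$. Adding the three bounds,

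$$\big\|\omega-\tfrac12\bar we_0\big\|\le\big(\tfrac12+C\Lambda\mathbb 1[\bar v<\Lambda]\big)\mathcal D+M^{-1}.\tag{11}$$

*Step 2: the feature weights.* By (11), $\|\omega\|\le C\bar v$ and $|\gamma|\le C\bar v^2$. Sum (7) over time, using (6), (E4) and the geometric growth of $\bar v$. This gives

$$\|(U-U^0)e_j\|\le C\bar v/M,\qquad\|X-X^0\|_F\le C\bar v^2/\sqrt M.$$

By (E1) and (11), the current $\theta_r$ has inner product at most $M^{1/3}$ in absolute value with every earlier $\omega$. Since $ht\le C\log M$, the same summation gives $|\theta_r^\top(U-U^0)e_j|\le M^{-1/2}$.

*Step 3: each neuron is active half the time.* The quantities $e_j^\top n_r$, $e_k^\top n_r$ and $\zeta-\zeta^0$ have mean square $O(M^{-3/2})$. By Markov's inequality, all three are at most $M^{-1/2}$ in absolute value outside an event of probability $O(M^{-1/2})$. Off that event, Step 2 gives $|Y_r-Y_r^0|\le C\Lambda M^{-1/2}$.

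Now $I_r=\mathbb 1[s_r(z\theta_r^\top v+Y_r)>0]$. A centered Gaussian $Y$ satisfies $\Pr(a+Y>0)+\Pr(-a+Y>0)=1$ for every $a$. Averaging over $z$ and using (E3) and (E4) yields

$$\big|\hat{\mathbb E}[\zeta I_r]-\bar\zeta/2\big|\le M^{-1/2+o(1)}.\tag{12}$$

*Step 4: closing the induction.* The increment of $\theta_r$ is $hv\hat{\mathbb E}[\zeta I_r]+O(h/\sqrt M)$. The increment of $v$ is $h\hat{\mathbb E}[\zeta\omega]$, and $\hat{\mathbb E}\zeta=\bar\zeta+O(M^{-3/4})$. By (11) and (12),

$$\mathcal D_{t+1}\le\big(1+h\bar\zeta/2+Ch\Lambda\mathbb 1[\bar v_t<\Lambda]\big)\mathcal D_t+h\bar v_tM^{-1/2+o(1)}.$$

Only $O(h^{-1}\log\Lambda)$ steps have $\bar v_t<\Lambda$. They cost a factor $e^{C\Lambda\log\Lambda}=M^{o(1)}$. Hence $\mathcal D_t\le\bar v_tM^{-1/2+o(1)}$. Together with Step 2, this improves all three inductive assumptions. ∎

### C.4 Phase 2: Attention Follows the Flow

Define

$$w_\pm=\frac1m\sum_{s_r=\pm1}\theta_r,\quad w=\frac{w_++w_-}2,\quad D=w_+-w_-,\quad\nu=e_0^\top v,\quad\bar\gamma=w^\top v.$$

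Set $\Gamma_{t_1}=0$ and $\Gamma_{t+1}=\Gamma_t+h\bar\gamma_t/M$. Let

$$\mathcal E=\|X-X^*(\Gamma)\|_F+\|D\|+\|U-U^0\|_F.$$

Let $t_2$ be the first time after $t_1$ with $\rho\bar\gamma\ge1-C_1\sqrt\rho$, for a large constant $C_1$.

**Lemma C.3.** We have $t_2=O(h^{-1}\log m)$ and $\rho\bar\gamma_{t_2}=1+O(\sqrt\rho)$. For $t_1\le t\le t_2$:

1. $\mathcal E\le M^{-1/4}$.
2. Each $y\in\{v,w_+,w_-,\theta_r-\theta_r^0\}$ has $e_0^\top y\asymp\nu$, where $\nu\ge M^{1/10}/2$. Its component orthogonal to $e_0$ has norm at most $M^{-0.45}e_0^\top y$.
3. $\|(U-U^0)e_j\|\le C\nu/M$ for all $j$.

Moreover $\theta_r^\top v\ge c\nu^2$, $I_r=\mathbb 1[s_r=z]$, $\bar\gamma\asymp\nu^2$ and $1+\Gamma\asymp1+\nu^2/M$.

*Proof.* Lemma C.2 and (E1) give properties 1–3 at $t_1$, with $\mathcal E\le CM^{-3/10}$. Assume them up to a time $t<t_2$.

*Step 1: the gates.* Properties 2 and 3 and (E1) give

$$\theta_r^\top v\ge c\nu^2-\Lambda\nu-CM^{0.05}\nu\ge c'\nu^2,\qquad|\theta_r^\top Ue_j|\le C\nu.$$

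By (9), $\zeta\ge c$. Thus $I_r=\mathbb 1[s_r=z]$ and $\omega=w_z$.

Also $\bar\gamma\asymp\nu^2$, so $\nu\le C\rho^{-1/2}$. Hence

$$zF=\rho\zeta\bar\gamma+O(\rho\nu).\tag{13}$$

For $C_1$ large enough, every sample before $t_2$ has $\chi=1$.

*Step 2: growth of the output.* By (7) and (E4), the increment of $v$ is a combination of $w_+$ and $w_-$ with positive coefficients $\asymp h$. The increment of each $w_\pm$ and each $\theta_r$ is a positive multiple $\asymp h$ of $v$, plus $O(h/\sqrt M)$. These constants do not depend on the constants in property 2.

Each ratio $e_0^\top w_\pm/\nu$ therefore decreases when it exceeds a large constant. Given this upper bound, it increases when it is below a small constant. So $\nu$ grows by a factor $1+\Theta(h)$ per step. The ratios for $\theta_r-\theta_r^0$ then stay bounded above and below for the same reason.

The angle condition in property 2 defines a convex cone. Adding positive combinations of its members preserves it. The remaining terms widen it by $O(h/\sqrt M)$ per step. Its width starts at $M^{-1/2+o(1)}$ and keeps that order for $O(h^{-1}\log M)$ steps. This proves property 2.

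The geometric growth of $\nu$ gives the claims about $t_2$ and $\Gamma$. Each column of $U$ moves by at most $Ch\nu/M$ per step, which proves property 3. Since $\bar\gamma$ changes by a factor $1+O(h)$ per step, $\rho\bar\gamma_{t_2}=1+O(\sqrt\rho)$.

*Step 3: the error.* Put

$$\kappa=\ell\varphi\nu/\sqrt M\asymp\min\{\nu/\sqrt M,\sqrt M/\nu\}.$$

Geometric growth gives $\sum_th\kappa_t=O(1)$. We have

$$\gamma-\bar\gamma=\tfrac z2D^\top v+\tfrac{z\beta}2w_z^\top U(e_j-e_k),\qquad\|\gamma-\bar\gamma\|_2\le C\nu(\mathcal E+M^{-1/2}).$$

Also $\|\gamma\nabla_X\zeta\|_F\le C\nu^2\varphi\ell\le CM$. By (6) and (E4),

$$X_{t+1}=X_t+(\Gamma_{t+1}-\Gamma_t)\nabla\Phi(X_t)+O\big(h\kappa\mathcal E+hM^{-1/2}\big).\tag{14}$$

Up to errors $O(h\nu\rho\log M)=O(h/M)$, the increments of $D$ and $U$ are

$$\tfrac h2\big(v\,\mathbb E[z\zeta]+U\,\mathbb Eu_x\big)\quad\text{and}\quad h\big(w\,\mathbb E[zu_x]^\top+\tfrac12D\,(\mathbb Eu_x)^\top\big).$$

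Here $\|\mathbb Eu_x\|\le C/\sqrt M$. If $g$ is replaced by $g_{\mathcal C}$, both $\mathbb E[z\zeta]$ and $\mathbb E[zu_x]$ vanish. Indeed, $z$ is independent of $(j,\xi)$ and of $(k,\xi)$, and either index determines the component.

By (5) and (9), both increments therefore have norm at most $Ch\kappa\mathcal E+hM^{-1/2+o(1)}$. Combining this with (10) and (14),

$$\mathcal E_{t+1}\le\big(1+C\varphi_t(\Gamma_{t+1}-\Gamma_t)+Ch\kappa_t\big)\mathcal E_t+hM^{-1/2+o(1)}.$$

Finally, $\sum_t\varphi_t(\Gamma_{t+1}-\Gamma_t)=O(\log\log M)$. So $\mathcal E\le M^{-3/10+o(1)}$, which closes the induction. ∎

### C.5 Phase 3: The Hinge Loss Stops Training

**Lemma C.4.** For $t_2\le t\le T_{\max}$, the matrix $V$ and every $\theta_r$ stay within $O(1)$ of their values at $t_2$. The pair $X$ stays within $O(M^{-1/2})$ of its value at $t_2$.

*Proof.* At $t_2$ we have $\nu\asymp\rho^{-1/2}$ and $1-\zeta\le C\varphi\le C\rho M\le C\sqrt\rho$.

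Let $J_t=\sum_{t_2\le s<t}h\hat{\mathbb E}\chi$, and assume inductively that $J_t\le\sqrt\rho\log M$. By (7), $V$ and each $\theta_r$ have moved by at most $C\rho^{-1/2}J_t\le C\log M$. Similarly, $X$ has moved by at most $CMJ_t\le M^{-1/2+o(1)}$. These movements preserve the gates, the estimates on $\zeta$, and the orders of $e_0^\top v$ and $e_0^\top w_\pm$.

Put $\Theta=(V,w_+/\sqrt{\pi_+},w_-/\sqrt{\pi_-})$. For a sample with its current attention output $u$, put $f(\Theta)=zw_z^\top Vu$. The increment of $\Theta$ is $h\hat{\mathbb E}[\chi\nabla f]$. Let $\Xi=\Theta-\Theta_{t_2}$.

If $\chi=1$, then $f(\Theta)<\rho^{-1}$. As in (13), $f(\Theta_{t_2})\ge\rho^{-1}-C\rho^{-1/2}$. Since $f$ is bilinear,

$$\langle\nabla f(\Theta),\Xi\rangle=f(\Theta)-f(\Theta_{t_2})+O(\|\Xi\|^2)\le C\rho^{-1/2}.$$

Also $h\|\nabla f\|^2\le C$. Expanding the squared norm at each step gives

$$\|\Xi_t\|^2\le C\rho^{-1/2}J_t.$$

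On the other hand, $\nu$ increases by $h\hat{\mathbb E}[\chi\zeta\,e_0^\top w_z]$ at each step. Hence $\|\Xi_t\|\ge c\rho^{-1/2}J_t$.

The two bounds give $J_t\le C\sqrt\rho$. One step increases $J$ by at most $\rho$, so the induction closes. Substituting this bound into the movement estimates proves the lemma. ∎

### C.6 Proof of Proposition 4.1

For $T<t_1$, take $c_T=0$ and $\tau_{\mathcal C}=0$. Lemma C.2 gives $|F_T|\le C\rho M^{0.6}$, so (1) holds.

For $T\ge t_1$, put $t=\min\{T,t_2\}$, $c_T=\rho\bar\gamma_t$ and $\tau_{\mathcal C}=\tau_{\mathcal C}(\Gamma_t)$. On a test prompt, the attention output is $\hat ye_0+u'$, where $\hat y=\sum_i\mathrm{attn}_i\,y_i$ and $u'$ is a bounded feature vector.

Lemmas C.3 and C.4 give $\|W_Vu'\|\le C$, $\|\theta_r\|\le C\rho^{-1/2}$ and $\theta_r^\top v>0$. Since ReLU is 1-Lipschitz,

$$F_T=\rho\,\hat y\,w_{\mathrm{sign}(\hat y)}^\top v+O(\sqrt\rho)=c_T\hat y+O(\sqrt\rho).$$

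The same lemmas give $\|X-X^*(\Gamma_t)\|_F\le2M^{-1/4}$. Outside the training span, $W_Q$ and $W_K$ keep their initial values. Every logit is therefore within $M^{-1/4+o(1)}$ of $\delta^2x_i^\top Hx_{\rm query}$. This changes each softmax weight by a factor $1\pm M^{-1/4+o(1)}$, whatever the prompt length. This proves (1).

We have $t_2\le T_*$, so $c_T=1+o(1)$ for $T\ge T_*$. If $c_T\ge1/M$, then $\bar\gamma_t\ge M^2$ and hence $\Gamma_t\ge cM$. By (8), $g_{\mathcal C}\asymp\log M$, and the first two inequalities in (8) give (2). ∎
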